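# String-Averaging Dykstra Methods for Best Approximation: Exact Conditions on the Strings and the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dykstra's algorithm with fully dynamic string-averaging, for projecting a point onto an intersection of $m\ge3$ closed convex sets in a Hilbert space. In iteration $k$ the strings are arbitrary, have lengths at most of order $q_k$, and have weights at least of order $\Delta_k$. We prove strong convergence whenever $\sum_k\sqrt{\Delta_k}/(kq_k^{\beta})=\infty$. The exponent $\beta$ is a rational number, determined by $m$ through a nonlinear recursion. For every $m$, the condition is also necessary if the weights are bounded away from zero or if the lengths are bounded. For $m\le4$ it is necessary in all cases. When it fails in these cases, the iterates can converge strongly to a point of the intersection that is not the nearest one. For countably many sets the convergence theorem holds with $\beta=1$, and this exponent cannot be lowered.

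**Keywords:** String-averaging; best approximation problem; Dykstra's algorithm; control sequences; vanishing weights; projection methods.

## 1 Introduction

Let $C_1,C_2,\dots$ be closed convex subsets of a real Hilbert space, with nonempty intersection $F$. The *best approximation problem* (BAP) asks for the projection $P_Fu$ of a given anchor $u$. A string-averaging method [3] applies operators along several strings of indices and averages the end-points. It is *dynamic* if the strings and weights may change between iterations. The standard dynamic framework [5] imposes two restrictions: the lengths are bounded, and the weights are bounded away from zero.

Censor and Nisenbaum [4] brought string-averaging to the BAP through Halpern's iteration, with fixed or periodic choices of strings. They asked what happens when the strings vary freely, and they named Dykstra's algorithm as another method that might admit string-averaging. We take up the two suggestions together. We construct a dynamic string-averaging Dykstra method and determine exactly how far each of the two restrictions can be relaxed.

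### 1.1 Contribution and structure of the paper

Put $b_1=b_2=1/2$ and, for $r\ge3$,
$$\theta_r=\frac1{2-2b_{r-1}+b_{r-2}},\qquad b_r=1-\theta_r(1-b_{r-1})=\frac{1+\theta_rb_{r-2}}2. \tag{1}$$
For $m$ sets let $\beta=b_{m-2}$. Our criterion is
$$\sum_{k\ge1}\frac{\sqrt{\Delta_k}}{k\,q_k^{\beta}}=\infty. \tag{2}$$
Theorem 4.3 shows that (2) is sufficient for convergence. Theorem 5.3 shows that it is necessary if $\inf\Delta_k>0$, if $\sup q_k<\infty$, or if $m\le4$. Two consequences follow.

* With weights bounded away from zero, lengths $O(\log^\gamma k)$ guarantee convergence if and only if $\gamma\le1/b_{m-2}$. The same threshold holds for the classical sequential algorithm with cycles of these lengths.
* With bounded lengths, weights at least of order $\log^{-\gamma}k$ guarantee convergence if and only if $\gamma\le2$, for every $m\ge3$.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|
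| critical exponent for the lengths | 2 | 2 | 3/2 | 7/5 | 13/10 | 107/86 | 1 |

We do not settle necessity when $m\ge5$, $q_k\to\infty$ and $\Delta_k\to0$ all hold at once.

Section 2 reviews earlier work and Section 3 defines the method. Convergence is proved in Section 4 and necessity in Section 5.

## 2 Previous related works

The cyclic algorithm is due to Dykstra [6] and Boyle and Dykstra [2]. Han [8] and Gaffke and Mathar [7] identified it as dual coordinate descent. Iusem and De Pierro [10] studied a simultaneous version, and Pang [12] studied asynchronous versions with cycles of bounded length.

The closest work is that of Hundal and Deutsch [9], who extended the algorithm to certain non-cyclic orders and to countable families. Our convergence proof has the outline of the Boyle–Dykstra argument, and we claim no novelty for its sequential case with the crude exponent $\beta=1$. The exponents (1) come from a displacement estimate, Lemma 4.2, and from a construction that matches it.

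For the feasibility problem, Tseng [15] proved convergence of successive projections when the cycle lengths satisfy $\sum1/q_k=\infty$. Condition (2) is far more restrictive.

For subspaces, Dykstra's algorithm reduces to successive projections. These converge weakly to the correct point in any order [1], although norm convergence can fail [11, 13]. The idea of moving a long way with little loss through nested words appears in [11, 13]. The quantity $G$ in Lemma 5.2 comes from the interpolation inequality for smooth convex functions [14]. The proofs below do not depend on these results.

## 3 Preliminaries

We write $P_i$ for the projection onto $C_i$ and $\sigma_i$ for its support function. The notation $f\lesssim g$ means $f\le Cg$, with $C$ independent of the running indices, and $f\asymp g$ means $f\lesssim g\lesssim f$.

Induction in (1) gives $2b_{r-1}\le1+b_{r-2}$, $0<\theta_r\le1$ and $b_{r-1}\le b_r<1$. Passing to the limit in (1) gives $b_r\to1$.

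**Definition 3.1.** A *string* is a finite sequence of indices. A *schedule* is a sequence $(\Omega_k,w_k)_{k\ge1}$, where $\Omega_k$ is a finite set of strings with positive weights $w_k(t)$ of sum one, and the indices occurring in $\Omega_k$ are exactly $1,\dots,m_k$. In the *finite case* $m_k=m\ge3$. In the *infinite case* $m_k$ is nondecreasing and unbounded.

Throughout, $q_k\ge1$ is nondecreasing and $\Delta_k\in(0,1]$ is nonincreasing. A schedule has *type* $(q_k,\Delta_k)$ if, for some $C$, every $t\in\Omega_k$ has length at most $Cq_k$ and weight at least $\Delta_k/C$.

A *state* is a family $y=(y_i)$ of correction vectors, only finitely many of which are nonzero. Its *point* is $x(y)=u-\sum_iy_i$. The *Dykstra step* $D_i$ replaces $y_i$ by $(\mathrm{Id}-P_i)(x(y)+y_i)$. The new point, $P_i(x(y)+y_i)$, is the *output* of the step. For $t=(t_1,\dots,t_q)$ put $D[t]=D_{t_q}\cdots D_{t_1}$.

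**Algorithm 1. The dynamic string-averaging Dykstra algorithm.**

**Initialization:** $y^1=0$ and $x^1=u$.

**Iterative step:**
$$y^{k+1}=\sum_{t\in\Omega_k}w_k(t)\,D[t](y^k),\qquad x^{k+1}=x(y^{k+1}).$$

The single string $(1,\dots,m)$ gives the cyclic algorithm.

## 4 Convergence of the method: The finite and infinite cases

Translate so that $P_Fu=0$. The dual function
$$\Phi(y)=\tfrac12\|x(y)\|^2+\sum_i\sigma_i(y_i)$$
is convex and satisfies $\Phi(y)\ge\frac12\|x(y)\|^2$. A *run* is a finite sequence of steps starting at a state where $\Phi$ is finite. Its *energy* is the decrease of $\Phi$ along it.

**Lemma 4.1.** (i) *A step $D_i$ from a state $y$ with point $x$, and with output $x'$, has energy*
$$\tfrac12\|x-x'\|^2+\big(\sigma_i(y_i)-\langle x',y_i\rangle\big), \tag{3}$$
*and both terms are nonnegative.*

(ii) *Let a run have points $\xi_0,\dots,\xi_q$ and energy $E$. For each index $i$ that it uses, let $p_i$ be the last output with that index. Then*
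$$\tfrac12\|\xi_q-\xi_0\|^2\le E+\max_i\|p_i-\xi_q\|\sum_{j=1}^q\|\xi_j-\xi_{j-1}\|. \tag{4}$$

*Proof.* The new correction $y_i'=y_i+x-x'$ is normal to $C_i$ at $x'$. Hence $\sigma_i(y_i')=\langle x',y_i'\rangle$, which gives (i).

For (ii), let $y$ and $y'$ be the first and last states. We have $\sigma_i(y_i)-\sigma_i(y_i')\ge\langle p_i,y_i-y_i'\rangle$ and $\sum_i(y_i-y_i')=\xi_q-\xi_0$. Therefore
$$E\ge\tfrac12\|\xi_q-\xi_0\|^2+\sum_i\langle p_i-\xi_q,\,y_i-y_i'\rangle .$$
Finally, $\sum_i\|y_i-y_i'\|\le\sum_j\|\xi_j-\xi_{j-1}\|$. ∎

By (3), the path of a run has length at most $\sqrt{2qE}$. Its diameter is much smaller when few indices are used.

**Lemma 4.2.** *The points of a run with at most $q$ steps, at most $r$ distinct indices and energy $E$ form a set of diameter at most $K_r\,q^{b_r-1/2}\sqrt E$, where $K_r$ depends only on $r$.*

*Proof.* It suffices to bound $\|\xi_q-\xi_0\|$, since the bound then applies to subruns. An immediately repeated step does nothing, so we delete such steps. The case $r=1$ follows from (3).

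Let $r=2$ and $\ell_j=\|\xi_j-\xi_{j-1}\|$. For $j\ge2$, let $i$ be the index of steps $j-1$ and $j+1$, and let $y_i$ be its correction between them. The nonexpansive map $\mathrm{Id}-P_i$ sends $\xi_{j-1}+y_i$ to $y_i$, and it sends $\xi_j+y_i$ to $y_i+\xi_j-\xi_{j+1}$. So $\ell_{j+1}\le\ell_j$. The last term of (4) is therefore at most $\ell_q\sum_j\ell_j\le4E$.

Let $r\ge3$. We may assume $E>0$ and, after a dilation of the problem, $E=q$. Define the *cost* of a subrun as its number of steps plus its energy. The whole run costs $T=2q$. Put $T'=T^{\theta_r}$. By induction, a subrun of cost at most $T'$ with at most $r'<r$ indices has diameter $\lesssim T'^{\,b_{r'}}$.

Call a subrun *tight* if it contains all $r$ indices and no proper subrun of it does. Its first and last indices occur in it only once, so its other steps use $r-2$ indices. Let $l$ be the last time at which a tight subrun of cost at most $T'$ ends, or $0$ if there is none. If $l>0$, all last outputs at time $l$ lie within $O(T'^{\,b_{r-2}})$ of $\xi_l$. Thus (4) gives
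$$\|\xi_l-\xi_0\|^2\lesssim T\,T'^{\,b_{r-2}}=T^{2b_r}.$$

After time $l$, every subrun of cost at most $T'$ omits an index. Split this part greedily into at most $2T/T'$ pieces. Each piece is a possibly empty subrun of cost at most $T'$, followed by at most one extra step. By Cauchy–Schwarz, the extra steps have total length $\lesssim T/\sqrt{T'}$. Hence
$$\|\xi_q-\xi_l\|\lesssim (T/T')\,T'^{\,b_{r-1}}=T^{b_r}.\qquad∎$$

**Theorem 4.3.** *Let $\beta=b_{m-2}$ in the finite case and $\beta=1$ in the infinite case. If (2) holds, then for every schedule of type $(q_k,\Delta_k)$ the sequence $(x^k)$ of Algorithm 1 converges strongly to $P_Fu$.*

*Proof.* We may take $C=1$ in Definition 3.1. Let $e_k=\Phi(y^k)-\Phi(y^{k+1})$, and let $E_t$ be the energy of the string $t\in\Omega_k$. Convexity gives $\sum_tw_k(t)E_t\le e_k$. So $\Phi(y^k)$ is nonincreasing, $\sum_ke_k<\infty$, and $\sum_tE_t\le e_k/\Delta_k$. Put
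$$\Lambda_k=\frac{q_k^\beta}{\sqrt{\Delta_k}},\qquad g_k=\Lambda_k\sqrt{\frac{e_k}{q_k}},\qquad L_k=\sqrt{2q_ke_k},\qquad V_k=\Lambda_k+\sum_{j<k}L_j .$$
Then $\sum_tE_t\le g_k^2$ and $\sum_i\|y_i^{k+1}-y_i^k\|\le L_k$. The energies are bounded and $\sqrt{q_k}\le\Lambda_k$. Hence every state $\bar y$ met along a string of iteration $k$ satisfies $\sum_i\|\bar y_i\|\lesssim V_k$.

We claim that there are such a state $\bar y$, with point $\bar x^k$, and points $p_i\in C_i$ for $i\le m_k$, such that
$$\|p_i-\bar x^k\|\lesssim g_k,\qquad \sum_i\big(\sigma_i(\bar y_i)-\langle p_i,\bar y_i\rangle\big)\le g_k^2 .$$

Suppose first that we are in the finite case and some string contains all $m$ indices. Take the state at the end of a tight subrun of that string, and let the $p_i$ be the last outputs. The sum is zero, and Lemma 4.2 with $r=m-2$ gives the distance bound.

Otherwise take $\bar y=y^k$, and let $p_i$ be the output at the first occurrence of $i$ in some string. By (3), the sum is at most $\sum_tE_t$. In the finite case the steps preceding this occurrence use at most $m-2$ indices, so Lemma 4.2 applies again. In the infinite case use the bound on the path length. This proves the claim.

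Since $\Phi(y^k)\le\Phi(\bar y)+g_k^2$ and $\sum_i\bar y_i=u-\bar x^k$, we obtain
$$\Phi(y^k)\le\langle\bar x^k,u\rangle+O(g_kV_k)+2g_k^2. \tag{5}$$
Suppose that $g_kV_k\to0$ along a subsequence. Along it, the bounded sequence $(\bar x^k)$ has all its weak cluster points in $F$. Since $\langle\cdot,u\rangle\le0$ on $F$, (5) gives $\Phi(y^k)\to0$. By monotonicity this holds for the whole sequence, and so $x^k\to0$.

It remains to exclude $g_kV_k\gtrsim1$ for all large $k$. In that case
$$L_k/V_k\lesssim g_kL_k\lesssim\Lambda_ke_k,\qquad e_k\ge g_k^2/\Lambda_k^2\gtrsim V_k^{-4}.$$
As $V_k$ is nondecreasing and $\sum e_k<\infty$, the second estimate gives $V_k\gtrsim k^{1/4}$. Summation by parts against the nonincreasing sequence $1/\Lambda_{k+1}$, together with (2), yields
$$\sum_k\Lambda_{k+1}^{-1}\log(V_{k+1}/V_k)=\infty .$$
However, $V_{k+1}/V_k\le(\Lambda_{k+1}/\Lambda_k)(1+L_k/V_k)$. By the first estimate, the same series is at most $\int_1^\infty s^{-2}ds+O(1+\sum_ke_k)$. This is a contradiction. ∎

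## 5 Necessity of the condition: Convergence to a wrong point

Let $n=m-1$. Let $W_1,\dots,W_n$ be mutually orthogonal closed subspaces, with projections $Q_c$, and take $C_c=W_c^\perp$ for $c\le n$. The correction $y_c$ always lies in $W_c$. So the pair of steps $(m,c)$ acts on $z=x+y_m$ as $\Gamma_c^1$, where
$$\Gamma_c^\omega z=z-\omega Q_cP_mz .$$
We shall prescribe an orbit of $z$ together with the values $P_mz$, and then find a set $C_m$ that produces them. The first task is to construct a coarse version of the orbit.

### 5.1 The skeleton

We write $e[k,l]$ for the sum of $e_j$ over all $j$ between $k$ and $l$, both included.

**Lemma 5.1.** *Let $\beta=b_{m-2}$, and let $\bar T_\nu\ge1$ be nondecreasing with $\sum_\nu1/(\nu\bar T_\nu^\beta)<\infty$. There are spaces $W_c$ and, for $j\ge0$, labels $c_j\in\{1,\dots,n\}$ with $c_j\ne c_{j+1}$, durations $\tau_j\ge1$, amplitudes $\lambda_j>0$, and vectors $Z_j,U_j\in\bigoplus_cW_c$, such that the following hold with $e_j=\lambda_j^2\tau_j$.*

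* **(S1)** *$\sum e_j<\infty$ and $e_{j+1}\asymp e_j$. The indices $j\ge1$ split into consecutive intervals, the $\nu$-th of which contains all $n$ labels and has total duration $\lesssim\bar T_\nu$.*
* **(S2)** *$Z_j-Z_{j-1}\in W_{c_j}$, $U_j\perp W_{c_j}$, $\langle U_j,Z_j\rangle=1$, and $U_j\to0$.*
* **(S3)** *$\|Z_j-Z_{j-1}\|\lesssim\lambda_j\tau_j$, $\|U_j-U_{j-1}\|\lesssim\sqrt{e_j}$, and $(\|U_j\|+\lambda_j)\|Z_j\|\lesssim1$.*
* **(S4)** *$\langle U_l,Z_l-Z_k\rangle\gtrsim e[k,l]+\|U_k-U_l\|^2$ whenever $k\notin\{l-1,l\}$.*
* **(S5)** *For each $l\ge1$ there is an orthogonal projection $\Pi_l$, commuting with all $Q_c$ and fixing $U_{l-1}$ and $Z_l-Z_{l-1}$, such that $\lambda_l\|\Pi_l(Z_j-Z_{j-1})\|\lesssim e_j$ for all $j$.*

*Proof.* **Step 1: Scales.** Define $T_i$ by $T_i^{-\beta}=i^{-1}\sum_{\nu\le i}\bar T_\nu^{-\beta}$. This sequence is nondecreasing, with $1\le T_i\le\bar T_i$, $T_{2i}\lesssim T_i$ and $\sum_i1/(iT_i^\beta)<\infty$. Monotonicity then gives $T_i^\beta\gtrsim\log i$. Put $\alpha_i=(iT_i^{1+\beta})^{-1/2}$ and $g_i=\alpha_iT_i^\beta$. Then
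$$g_i\alpha_iT_i=\frac1i,\qquad g_i^2\le\frac1i,\qquad \alpha_i^2T_i=\frac1{iT_i^\beta},\qquad \sum_{\nu\le i}\alpha_\nu T_\nu\le\frac2{g_i}. \tag{6}$$

**Step 2: Blocks.** We arrange the indices $j\ge1$, called *atoms*, into nested intervals, called *blocks*. Each block has a level, a label, a duration and an amplitude. The *top blocks* $X_1,X_2,\dots$ have level $n-1$, labels alternately $n-1$ and $n$, durations $T_i$ and amplitudes $\alpha_i$. A block of level $1$ is a single atom $j$, and its data are $c_j,\tau_j,\lambda_j$.

A block of level $r\ge2$, label $c$ and duration $T$ is divided into *children* of level $r-1$ and the same amplitude. Put $T'=T^{\theta_{r+1}}$. List those of $T,T/2,T/4,\dots$ that exceed $T'$, then $\lceil T/T'\rceil$ copies of $T'$, and then everything again in reverse order. These are the durations of the children. Their labels are $r-1,c,r-1,c,\dots,r-1,c$.

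The *length* of a set $J$ of atoms is $|J|=\sum_{j\in J}\sqrt{e_j}$. The distance between atoms $j<j'$ is $|\{j+1,\dots,j'\}|$. Induction on the level gives the following facts.

* Consecutive blocks of one level have different labels, and comparable durations and amplitudes.
* A block of level $r$ and label $c$ contains exactly the labels $1,\dots,r-1,c$. Its last atom has the label and the duration of the block.
* If a block $X$ has level $r$, duration $T$ and amplitude $\lambda$, then its atoms have total duration $\asymp T$, and
$$|X|\asymp\lambda T^{b_{r+1}}. \tag{7}$$

For (7), the children contribute $\asymp\lambda(T/T')T'^{\,b_r}$, and (1) applies. By (6), $\sum e_j<\infty$.

**Step 3: Groups.** A *group* $I$ is a sequence of consecutive blocks of one level $r$, its *members*. There are three kinds, each with a system of *cells* and a weight $\kappa_I$.

* (a) Two consecutive blocks of any one level. The cells are the blocks of that level, and $\kappa_I=1$.
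* (b) All children of one block. The cells are the blocks of the parent's level, and $\kappa_I=1$.
* (c) The blocks $X_i$ with $\nu L\le i<(\nu+1)L$, where $L\ge2$ is a power of two and $\nu\ge5$. The cells are the dyadic unions of $L$ top blocks, and $\kappa_I^2=1/\nu+1/\log(\nu L)$.

Let $I^*$ consist of $I$ and four cells on each side, as far as these exist. An atom is *near* $I$ if it lies in $I$ or in one of the three closest cells on either side. Amplitudes are comparable throughout $I^*$, and
$$\sum_{I:\ j\in I^*}\kappa_I^2\lesssim1. \tag{8}$$
Indeed, for $j\in X_i$ there are boundedly many such groups of kinds (a) and (b). For each $L\le i$ there are boundedly many of kind (c), and these have $\nu L\asymp i$.

Let $\lambda_I$ be the amplitude of the first member. Let $t_I$ and $T_I$ be the minimum and the sum of the members' durations. Put
$$g_I=\lambda_It_I^{\,b_r},\qquad R_I=\kappa_I\lambda_IT_I .$$
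Every level-$r$ block in $I^*$ has duration $\gtrsim t_I$. So every cell in $I^*$ has length $\gtrsim g_I$.

The members of $I$ bear two labels alternately, both at least $r$. Two atoms of $I^*$ bearing these two labels are at distance $\gtrsim g_I$. For $r=1$ this is immediate. For $r\ge2$ they lie in different level-$r$ blocks, and the first child of the later block lies between them. That child has length $\gtrsim g_I$ by (7).

For each of the two labels $c$, define
$$h_{I,c}(j)=\kappa_I\min\big\{g_I,\ \operatorname{dist}(j,\{\text{atoms labelled } c\text{ or outside } I^*\})\big\}.$$
By the triangle inequality,
$$\max_ch_{I,c}(l)\gtrsim\kappa_Ig_I\quad\text{if } l \text{ is near } I. \tag{9}$$

**Step 4: Vectors.** Give each pair $(I,c)$ its own plane, identified with $\mathbb C$. Let $W_c$ be the orthogonal sum of the planes with label $c$. Define $\vartheta_{I,c}(j)\in[0,1]$ as the sum of $|Y|/|I|$ over the members $Y$ of $I$ that have label $c$ and end at or before $j$. In the plane $(I,c)$, set
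$$Z_j=R_I\big(\exp(\mathrm i\vartheta_{I,c}(j))-1\big),\qquad \tilde U_j=h_{I,c}(j)\exp(\mathrm i\vartheta_{I,c}(j)).$$
In particular $Z_0=0$. The angle changes only at atoms labelled $c$, and there $h_{I,c}=0$. Hence $Z_j-Z_{j-1}\in W_{c_j}$ and $\tilde U_j\perp W_{c_j}$. Also, the increment of $\tilde U$ in each plane has the same modulus as the increment of $h_{I,c}$.

By (7), a member $Y$ of duration $T_Y$ satisfies $|Y|/T_Y\lesssim|I|/T_I$. So $Z_j-Z_{j-1}$ has modulus $\lesssim\kappa_I\lambda_j\tau_j$ in the plane $(I,c)$, and it vanishes there unless $j\in I$. With (6) and (8), we get for $j\in X_i$
$$\|Z_j-Z_{j-1}\|\lesssim\lambda_j\tau_j,\quad \|Z_j\|\lesssim\frac1{g_i},\quad \|\tilde U_j\|\lesssim g_i,\quad \|\tilde U_{j+1}-\tilde U_j\|\lesssim\sqrt{e_j}. \tag{10}$$

**Step 5: The main estimate.** Let $l\in X_i$ with $i\ge16$, and let $k\notin\{l-1,l\}$. Put $J=\{l,\dots,k\}$ if $k>l$, and $J=\{k+1,\dots,l\}$ if $k<l-1$. All terms of
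$$S:=\langle\tilde U_l,Z_l-Z_k\rangle=\sum_{I,c}R_I\,h_{I,c}(l)\big(1-\cos(\vartheta_{I,c}(k)-\vartheta_{I,c}(l))\big)$$
are nonnegative. Suppose that $l$ is near $I$ and that, for each of the two labels, the members with that label contained in $J$ have total length at least $\delta|I|$. The label attaining the maximum in (9) is not $c_l$, so its angle changes by at least $\delta$. Therefore
$$S\gtrsim R_I\kappa_Ig_I\,\delta^2. \tag{11}$$

*Case 1: $J$ contains exactly $d\ge2$ top blocks.* Apply (11) to the two of them closest to $l$. By (6), $S\gtrsim1/i$.

If $d\ge4$, let $L$ be the largest power of two not exceeding $\min(d/2,i/8)$. The $2L-1$ top blocks in $J$ closest to $l$ contain a group of kind (c) with $\nu\asymp i/L$, and $l$ is near this group. So $S\gtrsim\kappa_I^2L/i\gtrsim L^2/i^2+L/(i\log i)$. Altogether,
$$S\gtrsim\frac1i+\frac d{i\log i}\quad(d\le i/2),\qquad S\gtrsim1\quad(d>i/2). \tag{12}$$

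*Case 2: $J$ contains at most one top block.* We claim that
$$S\gtrsim|J|^2. \tag{13}$$
If $J$ contains no two consecutive children of any block, it consists of two atoms. Then (11), applied to this pair, proves (13).

Otherwise, let $r$ be the highest level at which $J$ contains two consecutive children of one block. Then $J$ contains at most two blocks of level $r+1$ and meets at most four. So $l$ is near each of the corresponding groups of kind (b).

For these blocks $X$, call the piece $J\cap X$ *good* if it contains two consecutive children of $X$. At least one piece is good. A piece that is not good lies at an end of $J$, meets at most two children, and adjoins a good piece. Its length is $\lesssim$ the length of the adjoining child in that good piece. Hence some good piece has $|J\cap X|\gtrsim|J|$.

Apply (11) to the children of this $X$, with $\delta\gtrsim|J|/|X|$. If $X$ has duration $T$ and amplitude $\lambda$, then (1) and (7) give
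$$R_Ig_I\asymp\lambda^2\,T^{1+\theta_{r+2}b_r}=\lambda^2\,T^{2b_{r+2}}\asymp|X|^2 .$$
This proves (13).

**Step 6: Normalization.** For $l\in X_i$ with $i\ge16$, (12) with $k=0$ and (10) give $\langle\tilde U_l,Z_l\rangle\asymp1$. Put $U_l=\tilde U_l/\langle\tilde U_l,Z_l\rangle$. Consecutive denominators differ by $\langle\tilde U_l-\tilde U_{l-1},Z_{l-1}\rangle=O(\sqrt{e_l}/g_i)$. So (10) holds for $U$ as well.

Discard the atoms before the last atom of $X_{16}$, and renumber from $0$. We have proved (S2) and (S3). The intervals $X_{2\nu+15}\cup X_{2\nu+16}$ give (S1).

In Case 2, the right side of (S4) is $\lesssim|J|^2$. In Case 1 it is bounded, and for $d\le i/2$ it is $\lesssim d/(iT_i^\beta)+1/i$ by (6). Since $T_i^\beta\gtrsim\log i$, (S4) follows from (12) and (13).

For (S5), let $\Pi_l$ project onto the planes of all groups for which $I^*$ contains $l-1$ or $l$. If $\Pi_l(Z_j-Z_{j-1})\ne0$, then $j$ lies in such a group, and so $\lambda_j\asymp\lambda_l$. ∎

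### 5.2 From the skeleton to convex sets

**Lemma 5.2.** *For each skeleton as in Lemma 5.1 there is a constant $N\ge2$ with the following property. For $j\ge1$, choose positive integers $M_j\mid N_j$ with $N\tau_j\le N_j\le2N\tau_j$, and numbers $0\le\omega_j\le1/(100M_j)$.*

*Let stage $j$ consist of one operation $\Gamma^1_{c_j}$, omitted for $j=1$, followed by $M_j$ rounds. Each round consists of $N_j/M_j$ operations $\Gamma^1_{c_j}$ and then one side operation $\Gamma^{\omega_j}_{c_{j+1}}$.*

*Then there are enlarged spaces $W_c$, a compact convex set $C_m$ and an anchor $u$ such that, along the orbit of $u$ under stages $1,2,\dots$, the points $P_mz$ converge strongly to a point of $F$ other than $P_Fu$.*

*Proof.* We choose large constants $A,B,K,N$ in this order, with $K\ge B$ and $N\ge K^2$. Implied constants, $C$ and $\eta>0$ depend only on the skeleton.

Call the positions along the orbit *instants*. The initial instant belongs to stage $1$. Every other instant belongs to the stage of the operation that produced it. The *progress* $s_j$ is $0$ up to and including the first instant of stage $j$. It increases by $1/N_j$ with each later operation $\Gamma^1_{c_j}$ of that stage, and then stays at $1$.

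At each instant we prescribe vectors $z,p$ and a number $\phi$, so that each operation $\Gamma_c^\omega$ changes $z$ by $-\omega Q_cp$. The vectors are orthogonal sums of a main part and of two new coordinates for each stage $j$, both adjoined to $W_{c_j}$. The number $\phi$ is the sum of the corresponding numbers.

Consider an instant of stage $k$, with data $(z,p,\phi)$, and an instant of stage $l$, with data $(z',p',\phi')$. Put
$$G=\phi-\phi'-\langle p',z-z'\rangle-\tfrac12\|p-p'\|^2,\qquad \delta_j=|s_j-s_j'|,\qquad \Sigma=\sum_{j\ne l}\delta_je_j .$$
The quantity $G$ is additive over the parts. We estimate each contribution.

**The main part.** Put $\varepsilon_j=\omega_jM_j$, $\varepsilon_0=0$, $\mu_0=1$ and $\bar p_0=U_0$. Define recursively
$$d_j=Q_{c_j}\bar p_{j-1},\qquad N_jv_j=K(Z_j-Z_{j-1})+(1+\varepsilon_{j-1})d_j,$$
$$\mu_j=1+\langle v_j,Z_j\rangle,\qquad \bar p_j=\mu_jU_j-v_j .$$
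Then $\langle\bar p_j,Z_j\rangle=1$, $Q_{c_j}\bar p_j=-v_j$ and $d_j=\mu_{j-1}Q_{c_j}(U_{j-1}-U_j)$. For $N/K$ large, induction with (S3) and (S5) gives
$$\|d_j\|\lesssim\sqrt{e_j},\quad \|v_j\|\lesssim K\lambda_j/N,\quad \tfrac12\le\mu_j\le2,\quad \|\bar p_j-U_j\|\lesssim\sqrt{e_j},\quad \Pi_jv_j=v_j .$$
During stage $j$, set
$$p=\bar p_j,\qquad z=KZ_j-(1-s_j)N_jv_j-\varepsilon d_{j+1},\qquad \phi=\langle p,z\rangle,$$
where $\varepsilon$ is the sum of the weights of the side operations already made in this stage. These values obey the required recursion.

The contribution to $G$ is $\langle z,\bar p_k-\bar p_l\rangle-\frac12\|\bar p_k-\bar p_l\|^2$, which vanishes if $k=l$. Let $k\ne l$, and put $\bar Z=(1-s_k)Z_{k-1}+s_kZ_k$. Then $z=K\bar Z+O(\sqrt{e_k})$ and $K\langle\bar Z,\bar p_k\rangle=K+O(e_k)$. By (S5), $K\langle v_l,Z_l-\bar Z\rangle=O(e[k,l])$. The contribution is therefore
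$$K\mu_l\langle U_l,Z_l-\bar Z\rangle+O\big(e[k,l]+\|U_k-U_l\|^2\big).$$

If $|k-l|\ge2$, then (S4) applies to both $Z_{k-1}$ and $Z_k$, and the inner product is $\gtrsim e[k,l]+\|U_k-U_l\|^2$. If $|k-l|=1$, one of the two gives zero and the other has coefficient $\delta_k$. In that case the inner product is $\gtrsim\delta_ke_k=\Sigma$, and $\|U_k-U_l\|^2\lesssim e[k,l]$. For large $K$ we obtain, in both cases,
$$G_{\rm main}\ge\eta K\Sigma+\|\bar p_k-\bar p_l\|^2-Ce[k,l]. \tag{14}$$

**The slow coordinate of stage $j$.** Let $\gamma_j=(Be_j/N_j)^{1/2}$ and $\xi=\gamma_j(1-1/N_j)^{N_js_j}$. Set
$$z=N_j(\xi-\gamma_j),\qquad \phi=\tfrac12N_j\xi^2,$$
with $p=\xi$ during stage $j$ and $p=0$ at all other instants. The recursion holds, $\gamma_j^2\le e_j$, and $|\xi-\xi'|\asymp\gamma_j\delta_j$.

For $j=l$ the contribution is $\frac12N_l(\xi-\xi')^2-\frac12(p-p')^2$. For $j\ne l$ it is $\phi-\phi'-\frac12p^2$. Summing over $j$ gives
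$$G_{\rm slow}\ge\eta Be_l\delta_l^2-CB\Sigma-Ce[k,l]\,\mathbf 1_{k\ne l}. \tag{15}$$

**The fast coordinate of stage $j$.** Here $z$ and $p$ are measured in units of $\sqrt{Ae_j}$, and $\phi$ and $G$ in units of $Ae_j$. Divide $[0,1]$ into $M_{j-1}$ equal intervals. Let $\pi$ be the continuous function of $s_{j-1}$ that starts at $0$, has slope $3$ on the middle third of each interval, and is constant elsewhere. Thus $\pi(1)=1$. Before stage $j$, set
$$z=\tfrac32+\sum\omega_{j-1}\pi_*,\qquad p=\pi,\qquad \phi=\tfrac78+\sum\omega_{j-1}\pi_*^2 .$$
The sums run over the side operations of stage $j-1$ that are still to come, and $\pi_*$ is the value of $\pi$ at such an operation. At the first instant of stage $j$ set $(z,p,\phi)=(\frac12,\frac12,\frac18)$. Afterwards set $(z,p,\phi)=(0,0,0)$. The recursion holds.

First ignore the two sums. Direct calculation gives three cases.

* If neither instant precedes stage $j$, the contribution is $0$.
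* If both do, it is $-\frac12(\pi-\pi')^2\ge-\frac92\delta_{j-1}^2$.
* If exactly one does, write its value of $\pi$ as $1-\varsigma$, so that $\varsigma\le3\delta_{j-1}$. The contribution is at least $\frac18-\frac\varsigma2-\frac{\varsigma^2}2\ge\frac1{16}-\frac32\varsigma^2$.

The sums change the contribution by at most $\sum\omega_{j-1}|\pi_*-p'|$, taken over the side operations of stage $j-1$ between the two instants. In the third case this is at most $1/100$. In the second case it vanishes unless $\delta_{j-1}\ge1/(3M_{j-1})$. If it does not vanish, there are at most $4M_{j-1}\delta_{j-1}$ terms, each at most $3\omega_{j-1}\delta_{j-1}$, so the change is at most $\delta_{j-1}^2$.

Restoring the units and summing over $j$ gives
$$G_{\rm fast}\ge\eta Ae[k,l]\,\mathbf 1_{k\ne l}-CA(e_l\delta_l^2+\Sigma). \tag{16}$$

Now add the three contributions, choosing $A$, then $B$, then $K$ large. By (14)–(16),
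$$G\ge e_l\delta_l^2\quad(k=l),\qquad G\ge e[k,l]+\|\bar p_k-\bar p_l\|^2\quad(k\ne l). \tag{17}$$

**The set $C_m$.** Since $\sum e_j<\infty$, all the vectors above are well defined, and $p\to0$ along the orbit. Put $f=\langle p,z\rangle-\frac12\|p\|^2-\phi$. Then
$$G=f'-f-\langle z-p,\,p'-p\rangle .$$
The main part of $f$ is $-\frac12\|\bar p_k\|^2$. The two new coordinates of stage $j$ contribute $O((A+B)e_j)$. The slow contribution is constant before stage $j$ and constant after it. The fast contribution is constant before stage $j-1$ and zero from stage $j$ on. Within a stage, both are unchanged by side operations and are Lipschitz in the progress, with constant $O((A+B)e_j)$.

It follows that $f$ converges to a limit $f_\infty$ and that $|f|\lesssim A+B$. Moreover,
$$|f-f'|\lesssim(A+B)\,e_l\delta_l\quad(k=l),\qquad |f-f'|\lesssim(A+B)\,e[k,l]+\|\bar p_k-\bar p_l\|\quad(k\ne l).$$
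By (17), there is a constant $C'$ with $(f-f')^2\le C'G$ for all pairs of instants. Also $\langle z-p,p\rangle=K+O(A+B)$. So we may choose $K$ large enough that
$$\langle z-p,p\rangle\ge2|f-f_\infty|+1. \tag{18}$$

Adjoin one more real coordinate, orthogonal to all $W_c$. For large $R$, put $\rho=(R^2+2f-2f_\infty)^{1/2}$ and $\rho_*=(R^2-1)^{1/2}$. Let $C_m$ be the closed convex hull of $(0,\rho_*)$ and all the points $(p,\rho)$. It is compact, because $(p,\rho)\to(0,R)$.

We have $|\rho-\rho'|\le2|f-f'|/R$. Hence, for large $R$,
$$\big\langle(z,0)-(p,\rho),\,(p',\rho')-(p,\rho)\big\rangle=-G+\tfrac12(\rho-\rho')^2\le0 .$$
By (18),
$$\big\langle(z,0)-(p,\rho),\,(0,\rho_*)-(p,\rho)\big\rangle\le-\langle z-p,p\rangle+|\rho^2-\rho_*^2|\le0 .$$
Thus $P_m(z,0)=(p,\rho)$ at every instant.

Take $u=(z,0)$ at the initial instant. Its orbit is then the prescribed one, and its projections onto $C_m$ converge to $(0,R)\in F$. The point $(0,\rho_*)$ also belongs to $F$, and it is strictly closer to $u$. ∎

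### 5.3 The necessity theorem

**Theorem 5.3.** *Let $m\ge3$ and $\beta=b_{m-2}$, and suppose that the series in (2) converges. Assume that at least one of the following holds:*
$$\inf_k\Delta_k>0,\qquad \sup_kq_k<\infty,\qquad m\le4 .$$
*Then there are $m-1$ closed subspaces and one compact convex set in a separable Hilbert space, an anchor $u$, and a schedule of type $(q_k,\Delta_k)$, such that $(x^k)$ converges strongly to a point of $F$ other than $P_Fu$. In the first case, one string per iteration suffices.*

*Proof.* Suppose that $\inf\Delta_k>0$. Apply Lemma 5.1 with $\bar T_k=q_k$, and Lemma 5.2 with $M_j=1$ and $\omega_j=0$. Write each operation $\Gamma_c^1$ as the pair $(m,c)$. Let the only string of iteration $k$ consist of the stages in the $k$-th interval of (S1). It contains all indices and has length $O(q_k)$.

In the other two cases, $\sum_kk^{-1}\sqrt{\Delta_k/q_k}<\infty$. It suffices to treat three sets. Further sets can be taken to be the whole space, with their indices appended to the strings.

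Apply Lemma 5.1 with $m=3$ and $\bar T_k=q_k/\Delta_k$. We use one iteration for each round, and include the first operation of a stage in its first round. Let $k_j\ge j$ be the iteration at which stage $j$ begins. Define successively
$$M_j=\lceil\tau_j/q_{k_j}\rceil,\qquad \omega_j=\frac1{100M_j},$$
and choose a multiple $N_j$ of $M_j$ in $[N\tau_j,2N\tau_j]$. By (S1), $\tau_j\lesssim q_{k_j}/\Delta_{k_j}$. So $\omega_j\gtrsim\Delta_{k_j}$ and $N_j/M_j=O(q_{k_j})$.

Each round uses two strings. The first, of weight $1-\omega_j$, lists its operations $\Gamma^1_{c_j}$ as pairs $(3,c_j)$. The second, of weight $\omega_j$, is the first followed by $(3,c_{j+1})$. The vector $z=x+y_3$ depends affinely on the state, so averaging the two end-points performs exactly the side operation. All three indices occur, and the schedule has type $(q_k,\Delta_k)$.

In every case, Algorithm 1 follows the orbit of Lemma 5.2. Each $x^k$ with $k\ge2$ is an average of points $(\mathrm{Id}-Q_c)P_mz$, where $z$ lies on that orbit. These points converge to the same wrong point as $P_mz$. ∎

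**Remark 5.4.** In the infinite case, the exponent $1$ in Theorem 4.3 cannot be replaced by any $\beta'\in(0,1)$. Take $\Delta_k=1$ and $q_k=\log^{1/\beta'}(k+2)$, and choose $m$ with $b_{m-2}>\beta'$. The series (2) diverges with exponent $\beta'$ and converges with exponent $b_{m-2}$. Extend the example of Theorem 5.3 by copies of the whole space, with $m_k=m+\lfloor\log k\rfloor$.

## 6 Concluding comments

Dykstra's algorithm admits dynamic string-averaging without any constraint qualification. For every finite number $m\ge3$ of sets, the permissible growth of the strings and the permissible decay of the weights are each described exactly by (2). Strings whose length is a slightly too large power of $\log k$ can already lead to a feasible limit that does not solve the BAP.

Three questions remain open here. The first is whether (2) is necessary for $m\ge5$ when both restrictions are relaxed at once. The second is whether (2) with $\beta=1$ is necessary in the infinite case, where we have shown only that the exponent is optimal. The third is the exact condition in a space of fixed finite dimension, since our examples are infinite-dimensional.
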